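# Identifiability in independent component analysis, an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comon's theorem concerns an orthogonal transform of independent, non-constant real random variables, at most one of which is Gaussian. It says that the outputs are pairwise independent only if the transform is a signed permutation. A one-page proof is given, with no assumption on moments or densities. It uses neither the theorem of Darmois and Skitovich, nor those of Marcinkiewicz and Cramér. The logarithms of the characteristic functions are smoothed, and two linear relations then force their third derivatives to vanish. Short additional arguments cover real invertible and complex unitary transforms.

*Key words:* Statistical independence; Pairwise independence; Independent components; Identifiability; Characteristic function; Source separation

## 1. Introduction

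### 1.1. Problem description

The aim of this paper is to prove the uniqueness theorem of independent component analysis (ICA) from first principles. Consider the model

$$z = Cx, \tag{1.1}$$

where $C$ is an orthogonal $N\times N$ matrix and $x$ has independent real components, none constant and at most one Gaussian. Comon [3, Theorem 11] showed that if the components of $z$ are pairwise independent, then $C$ can only reorder the sources and change their signs. The identifiability results of [3] rest on this theorem, which also motivates the pairwise algorithm proposed there.

Two features of the statement have to be preserved. The outputs are only assumed to be *pairwise* independent, and the sources need have neither a density nor any finite moment.

### 1.2. Organization of the paper

Earlier proofs and the idea of the present one are discussed in the rest of this section. Section 2 contains the statements, and Section 3 concludes. The proofs are gathered in the appendix. Sections A.1 and A.2 form the whole proof of Comon's theorem, and the later ones deal with extensions.

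### 1.3. Related works

The proof in [3] appeals to the theorem of Darmois [5] and Skitovich: if two linear forms in independent variables are independent, every variable present in both is Gaussian or constant. Its classical proof has three stages [8]. Finite differences show that certain logarithms of characteristic functions are polynomials. Marcinkiewicz's theorem bounds their degree by two. Cramér's theorem then passes from Gaussian sums to Gaussian terms. The last two stages rely on complex analysis. Forré's recent self-contained account [6] obtains identifiability from a theorem of Kagan, Linnik and Rao, proved by finite differences, Fréchet's functional equation and Marcinkiewicz's theorem.

The closest works are those of Theis [12] and of Hyvärinen, Khemakhem and Monti [7, Section 3.2]; see also Lin [10]. They give short direct proofs, based on the fact that the logarithm of a product density, or of a product characteristic function, has a diagonal Hessian. These proofs establish a weaker statement. They need the second derivatives to exist, and they assume the outputs to be *mutually* independent. Under pairwise independence, the $(k,l)$ entry of the Hessian of the log-characteristic function is known to vanish only on the $(k,l)$ coordinate plane, so the matrix is not known to be diagonal at a generic point. The idea of exploiting vanishing cross-derivatives is taken from these works.

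Two other approaches should be mentioned. One may first prove that all moments are finite and then compare cumulants, in the manner of Lancaster [9]. Courtade [4] gives a general characterization that needs no moments, but its hypothesis is the independence of complementary projections, which again corresponds to mutual independence.

The starting equation (A.1) below is the usual one of Darmois and Skitovich. Smoothing the solutions of a functional equation by integration is also a classical device [1], and this particular equation has been studied in the sense of distributions [2]. What I have not found in earlier work is the step (A.3)–(A.4). It compares one output with all the others at once, and gives degree two directly, for each source separately.

### 1.4. Preliminary observations

The Darmois–Skitovich theorem contains Cramér's. Indeed, let $x_1,x_2,x_3$ be independent, with $x_1+x_2$ and $x_3$ Gaussian of equal variance. The two forms $x_1+x_2\pm x_3$ are then independent, so $x_1$ and $x_2$ are Gaussian or constant. Any proof that passes through this theorem, or through its rectangular version [3, Theorem 10], thus carries the difficulty of Cramér's theorem. It is avoided here by using from the outset that $C$ is square and invertible.

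The mechanism can be seen on third-order cumulants. Suppose, for this paragraph only, that the sources have such cumulants, $\gamma_j$. Let $a$ be the first row of $C$, and $S$ its support. For $k\ge 2$, pairwise independence gives

$$\operatorname{Cum}\{z_1,z_1,z_k\}=\sum_j a_j^2C_{kj}\gamma_j=0,\qquad \operatorname{Cum}\{z_1,z_k,z_k\}=\sum_j a_jC_{kj}^2\gamma_j=0 .$$

The first relations make the vector $(a_j^2\gamma_j)$ proportional to $a$, so that $a_j\gamma_j$ takes a single value $\lambda$ on $S$. The second ones add up to $\lambda(|S|-1)=0$. The proof in Section A.1 performs this computation at every frequency rather than at the origin alone, and smoothing removes the need for moments.

## 2. Statements related to statistical independence

In what follows, $\Lambda$ denotes an invertible diagonal matrix and $P$ a permutation matrix. "Constant" means almost surely constant. Variables and matrices are real unless otherwise specified. No moment or density is assumed anywhere.

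### 2.1. Orthogonal transforms

**LEMMA 1.** *Let $x$ have independent components, let $C$ be orthogonal, and put $z=Cx$. Assume that $z_1$ is independent of $z_k$ for each $k\ge2$. If the first row of $C$ has at least two non-zero entries, then every $x_j$ with $C_{1j}\neq0$ is Gaussian or constant.*

The proof is in Section A.1. Applying the lemma to each row gives the main result (Section A.2).

**THEOREM 2** (Comon [3, Theorem 11]). *Let $x_1,\dots,x_N$ be independent and non-constant, with at most one of them Gaussian. For an orthogonal $N\times N$ matrix $C$ and $z=Cx$, the following are equivalent:*

(i) *$z_1,\dots,z_N$ are pairwise independent;*

(ii) *$z_1,\dots,z_N$ are mutually independent;*

(iii) *$C$ is of the form $\Lambda P$.*

### 2.2. Invertible and complex transforms

When variances are infinite, standardization is not available to reduce an invertible matrix to an orthogonal one. Complex data are also considered in [3]. The same method handles both situations (Sections A.3 and A.5). A complex variable is called Gaussian if its real and imaginary parts are jointly Gaussian, possibly with a singular covariance.

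**THEOREM 3.** *Theorem 2 remains true in each of the following cases:*

(a) *$x$ is real and $C$ is real and invertible;*

(b) *$x$ is complex and $C$ is unitary.*

**COROLLARY 4** (Identifiability). *Let $x$ be as in Theorem 2, and suppose that $Mx=Fz$ almost surely. Here $M$ and $F$ are real matrices with $N$ columns and of rank $N$, and $z$ has pairwise independent components. Then $F$ is of the form $M\Lambda P$.*

## 3. Conclusions

Comon's theorem has been proved under pairwise independence alone, without moments or densities. The only tools are the basic properties of characteristic functions (continuity, factorization and uniqueness), one convolution, and the orthonormality of the rows and columns of $C$. There is no elimination by finite differences, no moment estimate and no theory of analytic functions.

The complex extension does use one standard fact about entire characteristic functions, stated in Section A.5. The Darmois–Skitovich theorem for two arbitrary linear forms is bypassed, and is not reproved.

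## 4. Appendix A

### A.1. Proof of Lemma 1

Put $a_j=C_{1j}$, $S=\{j: a_j\ne0\}$, and $r_{kj}=C_{kj}/a_j$ for $j\in S$. Denote by $\varphi_j$ the characteristic function of $x_j$. Let $R\in(0,\infty]$ be maximal such that $\varphi_j(a_js)\neq0$ for all $|s|<R$ and $j\in S$. On $(-R,R)$ write

$$\varphi_j(a_js)=e^{f_j(s)},\qquad f_j \text{ continuous},\quad f_j(0)=0 .$$

*Step 1: the equation.* For $k\ge2$, the independence of $z_1$ and $z_k$ reads

$$\prod_j\varphi_j(a_js+C_{kj}t)=\prod_j\varphi_j(a_js)\,\varphi_j(C_{kj}t).$$

The factors with $j\notin S$ are the same on both sides and are non-zero for small $t$, so they cancel. Hence, for any $R'<R$, there is $\delta>0$ such that

$$\sum_{j\in S}f_j(s+r_{kj}t)=\sum_{j\in S}f_j(s)+\sum_{j\in S}f_j(r_{kj}t),\qquad |s|\le R',\ |t|<\delta. \tag{A.1}$$

Indeed, the difference of the two sides is continuous, lies in $2\pi i\mathbb Z$, and vanishes at the origin.

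Let $\rho_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon<R$. The functions $g_j=f_j*\rho_\varepsilon$ are smooth on $|s|<R-\varepsilon$. Convolve (A.1) with $\rho_\varepsilon$ in the variable $s$, and differentiate in $s$. Near each point $(s,0)$ with $|s|<R-\varepsilon$, this gives

$$\sum_{j\in S}g_j'(s+r_{kj}t)=\sum_{j\in S}g_j'(s). \tag{A.2}$$

*Step 2: the third derivatives vanish.* Apply $\partial_s\partial_t$ and $\partial_t^2$ to (A.2) at $t=0$:

$$\sum_{j\in S}C_{kj}\,\frac{g_j'''(s)}{a_j}=0,\qquad \sum_{j\in S}C_{kj}^2\,\frac{g_j'''(s)}{a_j^2}=0,\qquad k\ge2. \tag{A.3}$$

Fix $s$, and consider the vector with entries $g_j'''(s)/a_j$ on $S$ and $0$ elsewhere. By the first relations, it is annihilated by rows $2,\dots,N$ of $C$. It is therefore a multiple of the first row, so that $g_j'''(s)=\lambda a_j^2$ on $S$ for some $\lambda\in\mathbb C$. Summing the second relations over $k\ge2$ now yields

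$$0=\lambda\sum_{j\in S}\sum_{k\ge2}C_{kj}^2=\lambda\sum_{j\in S}(1-a_j^2)=\lambda\,(|S|-1). \tag{A.4}$$

Since $|S|\ge2$, we get $\lambda=0$. Thus every $g_j$ is a polynomial of degree at most two.

*Step 3: conclusion.* As $\varepsilon\to0$, $g_j$ tends to $f_j$ pointwise. Passing to the limit in the interpolation formula at three fixed points shows that $f_j(s)=\alpha_js^2+\beta_js$ on $(-R,R)$. If $R$ were finite, continuity would give $\varphi_j(\pm a_jR)\ne0$ for all $j\in S$, and $R$ would not be maximal. Hence

$$\varphi_j(a_js)=\exp(\alpha_js^2+\beta_js)\qquad\text{for all real } s .$$

The relation $\varphi_j(-u)=\overline{\varphi_j(u)}$ makes $\alpha_j$ real and $\beta_j$ imaginary, and $|\varphi_j|\le1$ gives $\alpha_j\le0$. So $x_j$ is Gaussian or constant. □

### A.2. Proof of Theorem 2

Clearly (iii) implies (ii), and (ii) implies (i). Assume (i). Any row of $C$ may be placed first, so by Lemma 1 a row with two non-zero entries would produce two Gaussian sources. Each row therefore has exactly one non-zero entry. These entries lie in distinct columns because $C$ is invertible, which is (iii). □

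### A.3. Proof of Theorem 3(a)

We first recall that if $x_j$ is non-constant, then $|\varphi_j|$ is not identically $1$ on any neighbourhood of $0$. Otherwise, with $x_j'$ an independent copy, $E\cos u(x_j-x_j')=1$ would hold for two incommensurable values of $u$. This forces $x_j=x_j'$ almost surely, so $x_j$ would be constant.

By Section A.2, it suffices to prove Lemma 1 for invertible $C$ and non-constant sources. Orthogonality was used only in Step 2, after (A.3), and that part is replaced as follows.

Let $w$ be the first column of $C^{-1}$, which spans the common kernel of rows $2,\dots,N$. Put $p_j=a_jw_j$, so that $\sum_{j\in S}p_j=1$, and put $f=\sum_{j\in S}f_j$ and $g=\sum_{j\in S}g_j$. Applying $\partial_t$ to (A.2) at $t=0$ gives $\sum_{j\in S}C_{kj}\,g_j''/a_j=0$ for $k\ge 2$. Hence $g_j''(s)=\mu(s)p_j$ on $S$, and summing over $j$ identifies $\mu$:

$$g_j''=p_j\,g'' . \tag{A.5}$$

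Thus $g_j-p_jg$ is affine, and so is its limit $f_j-p_jf$. The real part of the latter is even and vanishes at $0$, whence $\operatorname{Re}f_j=p_j\operatorname{Re}f$. Both real parts are non-positive, and $\operatorname{Re}f_j$ is not identically zero. Therefore $p_j>0$ for all $j\in S$.

By (A.5), the second relation in (A.3) becomes

$$g'''\sum_{j\in S}p_j\,r_{kj}^2=0,\qquad k\ge2 .$$

Some $r_{kj}$ with $k\ge2$ and $j\in S$ is non-zero, since otherwise two columns of $C$ would be proportional. So $g'''=0$, every $g_j'''$ vanishes, and Step 3 applies. □

### A.4. Proof of Corollary 4

Let $L$ be a left inverse of $F$, and put $C=LM$. Then $z=Cx$ and $(M-FC)x=0$ almost surely. A combination $\sum_j b_jx_j$ with some $b_l\neq0$ cannot vanish almost surely, because the modulus of its characteristic function is at most $|\varphi_l(b_ls)|$, which is somewhere less than $1$. Hence $M=FC$, and $C$ is invertible since $M$ has rank $N$. By Theorem 3(a), $C$ is of the form $\Lambda P$. So is $C^{-1}$, and $F=MC^{-1}$. □

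### A.5. Extension to the complex case: proof of Theorem 3(b)

Again it suffices to prove Lemma 1. Define $\varphi_j(u)=E\exp(i\operatorname{Re}(ux_j))$ for $u\in\mathbb C$. Then (A.1) holds for complex $s$ and $t$, with discs in place of intervals.

Convolve (A.1) in $s$ with a smooth probability density supported in the disc of radius $\varepsilon$. The term depending on $t$ alone is smooth near $0$, being a difference of smooth functions. Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives. Differentiating in $t$ at $t=0$ shows that, for $m+n\ge1$ and $k\ge2$,

$$\sum_{j\in S}r_{kj}^m\,\bar r_{kj}^{\,n}\;\partial^m\bar\partial^ng_j(s)\quad\text{does not depend on } s. \tag{A.6}$$

Take $(m,n)=(1,0)$ and $(0,1)$, and apply $\partial$ or $\bar\partial$ once more. The common kernel of rows $2,\dots,N$ of $C$ is spanned by $\bar a$, and that of their conjugates by $a$. As in (A.5), it follows that all second derivatives of $g_j-|a_j|^2g$ vanish, where $g=\sum_{j\in S}g_j$.

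Since $\sum_{k\ge2}\sum_{j\in S}|C_{kj}|^2=|S|-1>0$, we may fix $k\ge2$ such that the $r_{kj}$ are not all zero. The case $(m,n)=(1,1)$ then shows that $\partial\bar\partial g$ is constant. Moreover,

$$\sum_{j\in S}|a_j|^2r_{kj}^m\ne0\qquad\text{for some } m\in\{2,\dots,N+1\}.$$

To see this, group the equal non-zero values of $r_{kj}$: their total weights are positive, and their Vandermonde matrix is invertible. The cases $(m,0)$ and $(0,m)$ show that $\partial^mg$ and $\bar\partial^mg$ are constant. All derivatives of $g$ of order $m+1$ therefore vanish.

Each $g_j$ is thus a polynomial in two real variables, of degree at most $N+1$, with constant Laplacian. Such polynomials form a finite-dimensional space, so the limit $f_j$ is one of them. As in Step 3, $R=\infty$. Hence $e^{f_j}$ is the characteristic function of the real vector $\xi=(\operatorname{Re}(a_jx_j),-\operatorname{Im}(a_jx_j))$.

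We now use the following standard fact [11, Theorem 7.1.1]: if the characteristic function of a real variable $Y$ is the restriction of an entire function $\Phi$, then $Ee^{Y}$ is finite and equals $\Phi(-i)$. Taking $Y=\theta\cdot\xi$, with $\theta\in\mathbb R^2$, gives

$$\log Ee^{\theta\cdot\xi}=f_j(-i\theta).$$

The left side is convex by Hölder's inequality, and the right side is a polynomial with constant Laplacian. The Hessian is thus positive semidefinite with constant trace, and so it is bounded. Its entries are polynomials, hence constants. Therefore $f_j$ has degree at most two, and $x_j$ is Gaussian or constant. □
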